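# MEDIAN FORMULAS IN SEVERAL VARIABLES WITH APPLICATIONS TO NONQUADRATIC DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact formula for the minimizer of $E(x)=\sum_{i=1}^n w_i|a_i\cdot x-u_i|+F(x)$ on $\mathbb R^d$, for nonnegative $w_i$ and any strictly convex differentiable $F$ with bijective gradient. It nests medians with solutions of smooth equations, and for $d=1$ it is the median formula of Li and Osher. For positive weights and $a_i$ in general position, it uses the fewest inversions of any formula built on a fixed list of such equations. For the $\ell^1$ norm, $d$ levels of nesting are necessary if the terms are processed separately between equations. For $F=\sum_jF_j(b_j\cdot x)$ we determine exactly when an unnested max–min formula exists for all strictly convex $F_j$ with bijective derivatives.

**Key words.** Median formula, max–min formula, convex optimization, elementary vectors, TV denoising.

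**AMS subject classifications.** 90C25, 94A08.

## 1. Introduction

Let $u_1\le\dots\le u_n$ and $w_i\ge0$, and let $F$ be a strictly convex differentiable function of one variable with $F'$ bijective. Li and Osher [1] proved that

$$\arg\min_{x\in\mathbb R}\ \sum_{i=1}^n w_i|x-u_i|+F(x)=\operatorname{median}\{u_1,\dots,u_n,p_0,\dots,p_n\},\tag{1.1}$$

where $p_i=(F')^{-1}(W_i)$ and $W_i=\sum_{j>i}w_j-\sum_{j\le i}w_j$. They used (1.1) to update one pixel at a time in the ROF model [2]. Such updates can stall, so one would like a formula that treats several unknowns at once.

The closest result is that of Chatterjee and Ghoshal [3], which extends Brunk's isotonic regression formula [4] and the formulas for one-dimensional signals in [5, 6]. For total variation on a graph and separable convex $F$, they write each coordinate of the minimizer as a max–min of local fits. They need neither strict convexity nor differentiability. For quadratic $F$ the minimizer is piecewise linear in the data, so a max–min expression exists by [7]. These results rest on level sets or on linearity, and neither is available in general.

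We keep the hypotheses of (1.1) and allow any dimension and any linear forms $a_i\cdot x$. Theorem 2.1 gives a nested median formula in this generality. Theorem 2.2 gives sharp lower bounds on the size and depth of such formulas, in the settings stated in the abstract. These bounds concern fixed formulas, and do not apply to algorithms that choose their subproblems adaptively.

We then ask when the nesting can be removed, as it is in (1.1). Theorem 2.4 gives an explicit max–min formula under a monotonicity condition. For $F=\sum_jF_j(b_j\cdot x)$, Theorem 2.6 gives a necessary and sufficient condition on the vectors $a_i$ and $b_j$. Theorem 2.7 shows that for $d\ge2$, once linear terms may be added to $F$, only quadratics have max–min formulas for all linear forms.

Several ideas are borrowed. Locating an optimum by first optimizing on hyperplanes is the basis of the branching algorithms of Megiddo [8] and Seidel [9]. Our lower bounds use adversary arguments in the manner of [10]. The induction in Lemma 2.3 follows the pattern of Murty [11]. Lemma 2.5 is a form of the theory of substitutes and complements [12, 13], and we include a proof for completeness.

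## 2. The main theorem

Let $a_i\in\mathbb R^d\setminus\{0\}$, $u_i\in\mathbb R$ and $w_i\ge 0$. The problem is

$$x_{opt}=\arg\min_{x\in\mathbb R^d}E(x),\qquad E=J+F,\qquad J(x)=\sum_{i=1}^n w_i|a_i\cdot x-u_i|.\tag{2.1}$$

Call $F$ *admissible* if it is strictly convex and differentiable and $\nabla F:\mathbb R^d\to\mathbb R^d$ is bijective. Then $\nabla F$ is continuous, and $F(x)/|x|\to\infty$ because the conjugate of $F$ is finite. So $F$ plus any finite convex function has a unique minimizer on each nonempty polyhedron, characterized by the usual multiplier conditions [14].

Call $Z\subset\{1,\dots,n\}$ *independent* if the $a_i$, $i\in Z$, are linearly independent. Write $N_Z$ for their span, and put $M_Z=\{x:a_i\cdot x=u_i\text{ for }i\in Z\}$. For $t\in\mathbb R^n$, consider the equations

$$\nabla F(x)+\sum_{i=1}^n\lambda_ia_i=0,\tag{2.2}$$

$$a_i\cdot x=t_i\quad(i\in Z),\qquad \lambda_i=t_i\quad(i\notin Z).\tag{2.3}$$

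They say that $x$ minimizes $F(x)+\sum_{i\notin Z}t_i\,a_i\cdot x$ subject to $a_i\cdot x=t_i$ for $i\in Z$. The solution $(x,\lambda)$ is unique and locally bounded in $t$, hence continuous in $t$. We write $x=X_Z(t)$ and call the map $t\mapsto(x,\lambda)$ a *solve of type $Z$*.

If $Z=\emptyset$, a solve applies $(\nabla F)^{-1}$. If $|Z|=d$, it only evaluates $\nabla F$ at a known point. A solve with $|Z|<d$ is called an *inversion*.

If $i\notin Z$ and $a_i\in N_Z$, then $a_i\cdot x-u_i$ has a constant value $r_i^Z$ on $M_Z$, and $r_i^Z$ is a nonzero linear form in $u$. Let $s_i^Z=\pm1$ be its sign at $u^\varepsilon=u+(\varepsilon^n,\dots,\varepsilon^2,\varepsilon)$ for small $\varepsilon>0$. These signs do not involve $F$. Finding them takes the place of sorting the $u_i$.

**THEOREM 2.1.** *Let $F$ be admissible. For the independent sets $Z$, in order of decreasing size, put*

$$\lambda_i^Z=\begin{cases}\operatorname{median}\{-w_i,\ \lambda_i^{Z\cup\{i\}},\ w_i\},& a_i\notin N_Z,\\ s_i^Zw_i,& a_i\in N_Z,\ i\notin Z,\end{cases}\tag{2.4}$$

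*and obtain $x^Z\in M_Z$ and $\lambda_i^Z$, $i\in Z$, from (2.2) by one solve of type $Z$. Then $x^Z$ minimizes $E$ on $M_Z$. In particular,*

$$x_{opt}=(\nabla F)^{-1}\Big(-\sum_{i=1}^n\operatorname{median}\{-w_i,\lambda_i^{\{i\}},w_i\}\,a_i\Big).\tag{2.5}$$

*Proof.* Suppose first that no $r_i^Z$ vanishes. Then at every point $x$ the set $\{i:a_i\cdot x=u_i\}$ is independent. The minimizer $x$ of $E$ on $M_Z$ is characterized by (2.2) together with

$$x\in M_Z,\qquad \lambda_i\in w_i\operatorname{Sign}(a_i\cdot x-u_i)\quad(i\notin Z),\tag{2.6}$$

where $\operatorname{Sign}(0)=[-1,1]$. By independence, $\lambda$ is also unique.

We show by downward induction on $|Z|$ that $(x,\lambda)=(x^Z,\lambda^Z)$. It suffices to check that $\lambda_i$ is given by (2.4) for each $i\notin Z$. If $a_i\in N_Z$, this follows from (2.6). Otherwise let $(x',\lambda')=(x^{Z\cup\{i\}},\lambda^{Z\cup\{i\}})$.

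*Case 1:* $a_i\cdot x=u_i$. Then $(x,\lambda)$ also satisfies (2.6) for $Z\cup\{i\}$, so $\lambda=\lambda'$. Since $|\lambda_i|\le w_i$, the median in (2.4) is $\lambda_i$.

*Case 2:* $a_i\cdot x\ne u_i$. Then $x\ne x'$. For $j\ne i$ we have $(\lambda_j-\lambda_j')\,a_j\cdot(x-x')\ge0$ by (2.6). Hence

$$0<(\nabla F(x)-\nabla F(x'))\cdot(x-x')\le(\lambda_i'-\lambda_i)(a_i\cdot x-u_i).$$

If $a_i\cdot x>u_i$, this gives $\lambda_i'>\lambda_i=w_i$. If $a_i\cdot x<u_i$, it gives $\lambda_i'<\lambda_i=-w_i$. Either way the median is $\lambda_i$.

For general $u$, apply the above to $u^\varepsilon$ and let $\varepsilon\searrow0$. The signs $s_i^Z$ stay fixed, solves and medians are continuous, and (2.2) and (2.6) pass to the limit. □

**REMARK 2.1.** Let $d=1$ and $a_i=1$, with the $u_i$ sorted. Then $\lambda_i^{\{i\}}=W_i+w_i-F'(u_i)$, and (2.5) reads

$$F'(x_{opt})=W_n+\sum_{i=1}^n\big(\operatorname{median}\{W_i,F'(u_i),W_{i-1}\}-W_i\big).$$

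Let $\mu\in[W_n,W_0]$ be the median of all the $F'(u_j)$ and $W_j$. Counting shows that a point of $(W_i,W_{i-1})$ lies below $\mu$ exactly when it lies below $F'(u_i)$. So the sum equals $\mu-W_n$, and $F'(x_{opt})=\mu$. Applying the increasing map $(F')^{-1}$ gives (1.1).

**REMARK 2.2.** A finite convex function $g$ on $\mathbb R$ with finitely many kinks is a nonnegative combination of terms $|\cdot-u|$ plus a differentiable convex function. The latter can be absorbed into $F$. So Theorem 2.1 also covers $J=\sum_ig_i(a_i\cdot x)$ for such $g_i$.

We next show that the cost of (2.5) is intrinsic. A *formula* for $J$ is a finite list of solves whose types are fixed in advance. Each input $t$ is an arbitrary function of the outputs of earlier solves, and the result is an arbitrary function of all outputs. These functions may depend on $J$ but not on $F$, and the result must be $x_{opt}$ for every admissible $F$.

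A formula is *termwise of depth $r$* if its solves are arranged in $r$ rounds and, for each $i$:

- each input $t_i$ depends only on the numbers $a_i\cdot x$ and $\lambda_i$ returned in earlier rounds;
- the reported value of $a_i\cdot x_{opt}$ depends only on the numbers $a_i\cdot x$ and $\lambda_i$ returned in all rounds.

The formula of Theorem 2.1 is termwise, of depth at most $d+1$.

**THEOREM 2.2.** *(i) Suppose that all $w_i>0$. For every independent $Y$ with $|Y|<d$, every formula contains a solve of a type $Z$ with $N_Z=N_Y$. In particular, if $n\ge d$ and any $d$ of the $a_i$ are independent, then the least number of inversions is $\sum_{j<d}\binom nj$, and Theorem 2.1 attains it.*

*(ii) For $J=|x_1|+\dots+|x_d|$, the least depth of a termwise formula is exactly $d$.*

*Proof.* (i) Choose $x^0\in M_Y$ outside all those hyperplanes $a_i\cdot x=u_i$ that do not contain $M_Y$. On a relatively open neighborhood $C$ of $x^0$ in $M_Y$, the subdifferential $\partial J$ is a fixed polytope $P$. Since the weights are positive, its affine hull is $\pi+N_Y$, where we take $\pi$ in the relative interior $\operatorname{ri}P$.

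Call $F$ *good* if it is smooth and strongly convex, $x_{opt}\in C$, and $-\nabla F(x_{opt})\in\operatorname{ri}P$. An example is $\frac12|x-x^0|^2-\pi\cdot x$.

Let $F$ be good with $x_{opt}=\bar x$, let $S$ be a finite set not containing $\bar x$, and let $g\in\mathbb R^d$. Take $\chi\in C_c^\infty$ vanishing near $S$ with $\nabla\chi(\bar x)=g$. The minimizer of $F+\delta\chi+\pi\cdot x$ on $M_Y$ is continuous in $\delta$, and there $-\nabla(F+\delta\chi)\in\pi+N_Y$. So for small $\delta>0$:

- $F+\delta\chi$ is good and the new $x_{opt}$ is not in $S$;
- the new $x_{opt}$ equals $\bar x$ if and only if $g\in N_Y$;
- a solve that returned a point of $S$ gives the same output on the same input;
- a solve of type $Z$ that returned $\bar x$ still does so on the same input if and only if $g\in N_Z$.

Suppose that a formula has no solve with $N_Z=N_Y$. We show by induction on $m$ that for some good $F$ none of the first $m$ solves returns $x_{opt}$. Let $S$ be the set of points they return, and suppose that the next solve, of type $Z$, returns $\bar x=x_{opt}$. Perturb $F$ using a vector $g$ that lies in exactly one of $N_Y$ and $N_Z$. The first $m$ solves are unchanged. Of the next returned point and the new $x_{opt}$, exactly one stays at $\bar x$, so they differ. This completes the induction.

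Finally, let $S$ contain all returned points and perturb with $g\notin N_Y$. No solve changes but $x_{opt}$ does, a contradiction. The count follows because, in general position, distinct sets of size less than $d$ have distinct spans.

(ii) *Upper bound.* Replace $|x_i|$ in $E$ by $sx_i$. The $i$th coordinate $y(s)$ of the resulting minimizer is nonincreasing in $s$, and it equals $(x_{opt})_i$ for some $s\in\operatorname{Sign}((x_{opt})_i)$. Hence

$$(x_{opt})_i=\operatorname{median}\{y(1),0,y(-1)\}.$$

Only $d-1$ absolute values remain in the problems for $y(\pm1)$. Theorem 2.1 solves them in $d$ rounds, for all $i$ in parallel.

*Lower bound.* Fix $\Psi\in C_c^\infty(\mathbb R)$ with $\Psi'(1)=1$ and $|\Psi''|\le\frac14$. Then $T(z)=z-2\Psi'(z)$ is an increasing bijection with $T(1)=-1$. The orbit $\Omega=\{T^m(1):m\in\mathbb Z\}$ is monotone in $m$, so it does not contain $0$. For $\beta\in\{0,1\}$ put

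$$F^\beta(x)=\sum_{i=1}^d\varepsilon_i\Big(\tfrac12z_i^2-2\theta_i\Psi(z_i)\Big),\qquad z_i=\frac{x_i}{\varepsilon_i},\quad\theta_1=\beta,\quad\theta_{i+1}=\phi_i(z_i).$$

The numbers $\varepsilon_i>0$ and the functions $\phi_i\in C_c^\infty(\mathbb R;[0,1])$ are chosen below.

Given a termwise formula, run it for $\beta=0$ and for $\beta=1$, with (2.2) replaced by the triangular system

$$-\lambda_i=T^{\theta_i}(z_i),\qquad\theta_1=\beta,\qquad\theta_{i+1}=\mathbf 1_\Omega(z_i).\tag{2.7}$$

Together with (2.3), this system is uniquely solvable in the order $i=1,\dots,d$. The numbers of index $i$ in either run depend only on $\varepsilon_1,\dots,\varepsilon_i$.

Start with $\varepsilon_1=1$, and suppose that $\varepsilon_1,\dots,\varepsilon_i$ have been chosen. Let $S_i$ consist of $0$, $1$ and the finitely many values of $z_i$ in the two runs. Choose $\phi_i$ constant near each $z\in S_i$, with value $\mathbf 1_\Omega(z)$.

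Then choose $\varepsilon_{i+1}$ so small that, for both $\beta$, the first $i+1$ terms of $F^\beta$ have a strongly convex sum on $\mathbb R^{i+1}$. This is possible by induction. The first term has second derivative at least $\frac12$. Uniformly in $x$, the Hessian of the new term has entry at least $1/(2\varepsilon_{i+1})$ in position $(i+1,i+1)$, entry $O(1)$ in position $(i,i+1)$, and entry $O(\varepsilon_{i+1})$ in position $(i,i)$.

Both $F^\beta$ are now admissible. Wherever $z_i\in S_i$ for all $i<d$, equation (2.2) for $F^\beta$ coincides with (2.7). So the two runs are the true runs for $F^0$ and $F^1$. Moreover, $z_i=\theta_i=\lambda_i=\beta$ satisfies (2.7) and $\lambda_i\in\operatorname{Sign}(x_i)$. Therefore $(x_{opt})_d=\beta\varepsilon_d$.

We claim that in every solve of rounds $1,\dots,i-1$ the two runs have the same $\theta_i$. This is vacuous for $i=1$. Assume it for $i$. By induction on the round, the runs return the same $(x_i,\lambda_i)$ up to round $i-1$. So they use the same inputs $t_i$ up to round $i$.

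If the input is $x_i$, the values of $z_i$ agree. If the input is $\lambda_i$, then in both runs $z_i\in\Omega$ exactly when $-\lambda_i\in\Omega$. Hence $\theta_{i+1}$ agrees up to round $i$, which proves the claim.

Taking $i=d$, we see that a formula of depth less than $d$ reports the same value of $(x_{opt})_d$ in both runs, a contradiction. □

We now ask when one round is enough. Fix the $a_i$ and a vector $h$, for instance a coordinate vector. A *pattern* is a vector $\tau\in\{-1,0,1\}^n$ whose zero set $Z_\tau$ is independent. Its *candidate* is

$$p_\tau=X_{Z_\tau}(t),\qquad t_i=u_i\ \ (\tau_i=0),\qquad t_i=\tau_iw_i\ \ (\tau_i\ne0).\tag{2.8}$$

The numbers $u_i$ and $p_i$ in (1.1) are candidates. A *max–min formula* for a family $\mathcal F$ of admissible functions is an expression formed from the numbers $h\cdot p_\tau$ by maxima, minima and medians. It must equal $h\cdot x_{opt}$ for all $F\in\mathcal F$, all $u$ and all $w\ge0$.

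Call $\mathcal F$ *monotone* if, for each $i$ and each independent $Z$, the function $h\cdot X_Z$ is either nondecreasing in $t_i$ on $\mathbb R^n$ for all $F\in\mathcal F$, or nonincreasing in $t_i$ on $\mathbb R^n$ for all $F\in\mathcal F$. Put $c_i(Z)=0$ if both hold, and otherwise $c_i(Z)=1$ or $-1$ respectively. Note that $c_i(Z)=0$ if $i\notin Z$ and $a_i\in N_Z$.

If $(x,\lambda)$ satisfies (2.2), its *$Z$-coordinates* are the numbers $t_i$ given by (2.3). Then $x=X_Z(t)$, whichever independent $Z$ is used.

**LEMMA 2.3.** *Let $\mathcal F$ be monotone, let $I$ be independent, let $K$ be an index set disjoint from $I$, and let $\epsilon_i=\pm1$ for $i\in K$. Then there is an independent $Z$ with $I\subset Z\subset I\cup K$ and $\epsilon_ic_i(Z)\ge0$ for all $i\in K$.*

*Proof.* Replacing $a_i$ by $-a_i$ reverses every $c_i(Z)$, so we may assume that all $\epsilon_i=1$. We use induction on $|K|$. For $K=\emptyset$ take $Z=I$.

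Pick $k\in K$, put $K'=K\setminus\{k\}$, and let $Z_0$ be a solution for $(I,K')$. We are done unless $c_k(Z_0)=-1$. In that case $a_k\notin N_{Z_0}$, so $I\cup\{k\}$ is independent. Let $Z_1$ be a solution for $(I\cup\{k\},K')$. It remains to rule out $c_k(Z_1)=-1$.

Since $c_k(Z_0)=-1$, there are $F\in\mathcal F$, $t$ and $s>0$ with

$$h\cdot X_{Z_0}(t+se_k)<h\cdot X_{Z_0}(t).$$

Let $(x,\lambda)$ have $Z_0$-coordinates $t$. Put $P=Z_0\setminus Z_1$ and $Q=Z_1\setminus(Z_0\cup\{k\})$, both subsets of $K'$. Let $x'$ minimize $F(y)+\sum_i\lambda_i\,a_i\cdot y+s\,a_k\cdot y$ subject to

$$a_i\cdot(y-x)=0\ \ (i\in Z_0\cap Z_1),\qquad a_i\cdot(y-x)\le0\ \ (i\in P),\qquad a_i\cdot(y-x)\ge0\ \ (i\in Q).$$

The point $x$ is feasible and is the unconstrained minimizer when $s=0$. Hence $a_k\cdot x'\le a_k\cdot x$. By the multiplier rule, $(x',\lambda')$ satisfies (2.2) for some $\lambda'$ with

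$$\lambda'_k=\lambda_k+s,\qquad\lambda'_i\ge\lambda_i\ \ (i\in P),\qquad\lambda_i'\le\lambda_i\ \ (i\in Q),\qquad\lambda_i'=\lambda_i\ \ (i\notin Z_0\cup Z_1).$$

The $Z_0$-coordinates of $(x',\lambda')$ are at most the entries of $t+se_k$ on $P\cup Q$, and equal to them elsewhere. Thus

$$h\cdot x'\le h\cdot X_{Z_0}(t+se_k)<h\cdot x.$$

Compared with those of $(x,\lambda)$, the $Z_1$-coordinates of $(x',\lambda')$ are no smaller on $P\cup Q$, no larger at $k$, and equal elsewhere. So $c_k(Z_1)=-1$ would give $h\cdot x'\ge h\cdot x$, a contradiction. □

**THEOREM 2.4.** *Let $\mathcal F$ be monotone. For $\sigma\in\{-1,0,1\}^n$, let $U(\sigma)$ be the set of patterns $\tau$ with $(\tau_i-\sigma_i)\,c_i(Z_\tau)\ge0$ for all $i$. Define $L(\sigma)$ by the reverse inequalities. Then for all $F\in\mathcal F$, all $u$ and all $w\ge0$,*

$$h\cdot x_{opt}=\max_\sigma\ \min_{\tau\in U(\sigma)}h\cdot p_\tau=\min_\sigma\ \max_{\tau\in L(\sigma)}h\cdot p_\tau.\tag{2.9}$$

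*Proof.* We first show that $U(\sigma)\cap L(\sigma')\neq\emptyset$ for all $\sigma,\sigma'$. Let $I$ be a maximal independent subset of $O=\{i:\sigma_i=\sigma'_i=0\}$. Let $K=\{i:\sigma_i\ne\sigma_i'\}$ and $\epsilon_i=\operatorname{sign}(\sigma_i'-\sigma_i)$, and take $Z$ from Lemma 2.3.

Put $\tau_i=0$ on $Z$ and $\tau_i=1$ on $O\setminus I$. For the other $i$, let $\tau_i$ be a nonzero member of $\{\sigma_i,\sigma_i'\}$. For $i\in K$, the entry $\tau_i$ lies weakly between $\sigma_i$ and $\sigma_i'$, and $\epsilon_ic_i(Z)\ge0$. For $i\in O\setminus I$ we have $c_i(Z)=0$. For the remaining $i$ we have $\tau_i=\sigma_i=\sigma'_i$. Hence $\tau\in U(\sigma)\cap L(\sigma')$.

Next let $\sigma^*_i=\operatorname{sign}(a_i\cdot x_{opt}-u_i)$. Choose $\lambda^*$ so that $(x_{opt},\lambda^*)$ satisfies (2.2) and (2.6) with $Z=\emptyset$. For a pattern $\tau$, compare the vector $t$ in (2.8) with the $Z_\tau$-coordinates $t^*$ of this pair:

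$$t_i-t_i^*=u_i-a_i\cdot x_{opt}\ \ (\tau_i=0),\qquad t_i-t_i^*=\tau_iw_i-\lambda_i^*\ \ (\tau_i\ne0).$$

In both cases $t_i-t_i^*$ is a nonnegative multiple of $\tau_i-\sigma_i^*$. By monotonicity, $h\cdot p_\tau\ge h\cdot x_{opt}$ on $U(\sigma^*)$ and $h\cdot p_\tau\le h\cdot x_{opt}$ on $L(\sigma^*)$.

Every $U(\sigma)$ meets $L(\sigma^*)$, so

$$\min_{\tau\in U(\sigma)}h\cdot p_\tau\le h\cdot x_{opt}\le\min_{\tau\in U(\sigma^*)}h\cdot p_\tau.$$

This is the first equality in (2.9). The second is symmetric. □

Now let $b_1,\dots,b_m$ span $\mathbb R^d$. Let $\mathcal F_B$ be the family of all functions

$$F(x)=\sum_{j=1}^mF_j(b_j\cdot x)$$

with each $F_j$ admissible on $\mathbb R$. Its members are admissible, and it is closed under adding linear functions.

A nonzero vector $\xi$ of a subspace $V$ is *elementary* if its support $\{j:b_j\cdot\xi\ne0\}$ is minimal under inclusion among the nonzero vectors of $V$. The vectors of $V$ supported in this set are then the multiples of $\xi$. We use Rockafellar's decomposition theorem [15]: *every nonzero $\delta\in V$ is a sum of elementary vectors $\xi$ of $V$ such that $(b_j\cdot\xi)(b_j\cdot\delta)>0$ whenever $b_j\cdot\xi\ne0$.*

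For independent $Z$ and any $i$, put $\kappa=1$ if $i\in Z$ and $\kappa=-1$ otherwise. Let $\Pi_i(Z)\subset\{-1,1\}$ be the set of signs of the nonzero numbers

$$\kappa\,(h\cdot\xi)(a_i\cdot\xi),\qquad\xi\text{ elementary in }V=N_{Z\setminus\{i\}}^\perp.$$

**LEMMA 2.5.** *(a) If $F\in\mathcal F_B$ and an increase of $t_i$ changes $h\cdot X_Z$, then the sign of the change belongs to $\Pi_i(Z)$.*

*(b) For $F_D=\frac12\sum_jD_j(b_j\cdot x)^2$ with all $D_j>0$, we have $h\cdot X_Z(t)=\sum_i\gamma_i(Z,D)\,t_i$. The coefficient $\gamma_i(Z,D)$ is rational in $D$ and takes every sign in $\Pi_i(Z)$.*

*Proof.* (a) Let $\delta\in V\setminus\{0\}$ be the change in $x$ and let $\mu$ be the change in $\lambda_i$. Decompose $\delta$ as above. Each summand $\xi$ satisfies

$$-\mu\,a_i\cdot\xi=\sum_j\big(F_j'(b_j\cdot x+b_j\cdot\delta)-F_j'(b_j\cdot x)\big)\,b_j\cdot\xi>0.$$

So all the numbers $a_i\cdot\xi$ have the same sign. This sign is $\kappa$, because $\mu>0$ if $i\notin Z$ and $a_i\cdot\delta>0$ if $i\in Z$. At least one $h\cdot\xi$ has the sign of $h\cdot\delta$, which proves (a).

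(b) For $F_D$, equations (2.2) and (2.3) form a nonsingular linear system, which gives linearity and rationality. The vector $\partial X_Z/\partial t_i$ is a positive multiple of $\kappa\zeta$, where $\zeta$ minimizes $F_D(x)-a_i\cdot x$ on $V$.

Given an elementary $\xi$, let $D_j=1$ on its support and let the other $D_j$ tend to infinity. Then $\zeta$ stays bounded, and each of its limit points lies in $\mathbb R\xi$ and minimizes the objective there. Hence

$$h\cdot\zeta\to\frac{(h\cdot\xi)(a_i\cdot\xi)}{\sum_j(b_j\cdot\xi)^2}.\qquad\square$$

**THEOREM 2.6.** *Consider the condition*

**(S)** *for every independent $Y$ and every $k\notin Y$, the product $(h\cdot\xi)(a_k\cdot\xi)$ does not take both positive and negative values on the elementary vectors $\xi$ of $N_Y^\perp$.*

*If (S) holds, then (2.9) is a max–min formula for the whole family $\mathcal F_B$. Here $c_i(Z)$ is the single element of $\Pi_i(Z)$, or $0$ if that set is empty.*

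*If (S) fails, then there is a single $F\in\mathcal F_B$ that has no max–min formula.*

*Proof.* The first statement follows from Lemma 2.5 and Theorem 2.4. Suppose that (S) fails for $Y$ and $k$. Then $Y\cup\{k\}$ is independent. We construct two problems with the same $F$ that no max–min expression can solve together.

*Step 1: a nonmonotone curve.* By Lemma 2.5(b), there are $D^0$ and $D^1$ with

$$\gamma_k(Y,D^0)<0<\gamma_k(Y,D^1).$$

Perturbing $D^0$, we may also assume that $\gamma_i(Z,D^0)\ne0$ whenever $\Pi_i(Z)\neq\emptyset$.

Let $G=\sum_jG_j(b_j\cdot x)$, where $G_j'$ is odd and continuous, with slope $D_j^1$ on $[-1,1]$ and slope $D_j^0$ outside. Then $\nabla G-\nabla F_{D^0}$ is bounded. Let $x(s)=X_Y(se_k)$, computed for $G$, and let $\varphi(s)=h\cdot x(s)$.

The function $\varphi$ is odd and continuous. It equals $\gamma_k(Y,D^1)s$ for small $s$, and $\gamma_k(Y,D^0)s+O(1)$ for large $s$. So there are $0<s_1<s_2$ with

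$$\varphi(s_1)>0=\varphi(\pm s_2).$$

*Step 2: the two problems.* Let $R$ be the complement of $Y\cup\{k\}$. Put $u_j=0$ for $j\in Y$. The numbers $u_j<0$ for $j\in R$ and $w_j>0$ for $j\ne k$ are free parameters, fixed in Step 3. For small $\rho>0$ put

$$F(x)=\rho^2G(x/\rho)-\sum_{j\in R}w_j\,a_j\cdot x,\qquad u_k=\rho\,a_k\cdot x(s_1).$$

The two problems have $w_k=0$ and $w_k=\rho s_2$. For small $\rho$ their minimizers are $0$ and $\rho x(s_1)$ respectively. Indeed, the optimality conditions hold with $\lambda_j=w_j$ on $R$, with $\lambda_j=O(\rho)$ on $Y$, and with $\lambda_k=0$ or $\rho s_1$. Thus $h\cdot x_{opt}$ is zero in the first problem and positive in the second.

*Step 3: the candidates.* Put $\sigma_j=0$ on $Y$ and $\sigma_j=1$ on $R$. Three patterns agree with $\sigma$ outside $k$. In both problems, their values $h\cdot p_\tau$ are $0$, $\rho\varphi(s_1)$ and $0$ for $\tau_k=-1,0,1$. For an arbitrary pattern $\tau$, let $Z=Z_\tau$ and $\Delta=\{j\ne k:\tau_j\ne\sigma_j\}$.

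*Case 1:* $\Pi_j(Z)=\emptyset$ for all $j\in\Delta$. Let $\tau'$ be the one of the three patterns with $\tau'_k=\tau_k$. The $Z$-coordinates of $p_\tau$ and $p_{\tau'}$, taken with their multipliers, differ only on $\Delta$. By Lemma 2.5(a), $h\cdot p_\tau=h\cdot p_{\tau'}$. So this value is the same in both problems.

*Case 2:* $\Pi_j(Z)\ne\emptyset$ for some $j\in\Delta$. The gradient of $\rho^2G(x/\rho)$ is $\nabla F_{D^0}+O(\rho)$, uniformly in $x$. So in both problems, as $\rho\to0$,

$$h\cdot p_\tau\to\sum_{j\in\Delta\cap Z}\gamma_j(Z,D^0)\,u_j+\sum_{j\in\Delta\setminus Z}\gamma_j(Z,D^0)\,(\tau_j-\sigma_j)w_j.$$

Since $\Delta\cap Z\subset R$, the limit is a nonzero linear form in the free parameters.

Fix the parameters so that none of the finitely many forms in Case 2 vanishes. Then there is $\eta>0$ such that, for small $\rho$, each value in Case 2 is either above $\eta$ in both problems or below $-\eta$ in both.

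After truncation to $[-\eta,\eta]$, every candidate value is therefore the same in the two problems. Truncation commutes with maxima, minima and medians. A max–min formula would thus give the same truncated value of $h\cdot x_{opt}$ in both problems, contradicting Step 2. □

We can also fix $F$ and let the linear forms vary.

**THEOREM 2.7.** *Let $d\ge2$ and let $F$ be admissible. The family $\{F-f\cdot x:f\in\mathbb R^d\}$ has a max–min formula for every choice of $a_1,\dots,a_n$ and $h$ if and only if $F$ is quadratic.*

*Proof.* If $F$ is quadratic, then each $X_Z$ is affine with slopes independent of $f$, so the family is monotone.

Conversely, take $n=1$ and $a_1=a$. Put $x(s)=(\nabla F)^{-1}(f-sa)$ and $\varphi(s)=h\cdot x(s)$. If $\varphi$ is not monotone, then by continuity there are $s_-<s_0<s_+$ with $\varphi(s_-)=\varphi(s_+)\ne\varphi(s_0)$. Let $u_1=a\cdot x(s_0)$, and use the function $F-(f-\bar sa)\cdot x$ with

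$$(\bar s,w_1)=\Big(\frac{s_++s_-}2,\ \frac{s_+-s_-}2\Big)\qquad\text{or}\qquad(\bar s,w_1)=(s_-,0).$$

The three candidate values agree in these two problems, but $h\cdot x_{opt}$ is $\varphi(s_0)$ in the first and $\varphi(s_-)$ in the second. This contradicts the existence of a max–min formula.

So $\varphi$ is monotone for every $h$, which forces any three points of the curve $x(s)$ to be collinear. A bijection of $\mathbb R^d$, $d\ge2$, that takes collinear triples to collinear triples is affine [16, §2.6]. Hence $(\nabla F)^{-1}$ is affine. □

## 3. Applications

In Sections 3.1 and 3.2 the fidelity is $F=\sum_jF_j(x_j)$ with admissible $F_j$, so $b_j=e_j$. An example is $F_j(s)=|s-f_j|^\alpha$ with $\alpha>1$.

**3.1. Total variation with offsets and gains.** On any graph, consider

$$E(x)=\sum_{\text{edges }jk}w_{jk}|x_j-g_{jk}x_k-u_{jk}|+\sum_jw_j|x_j-u_j|+\sum_jF_j(x_j),\tag{3.1}$$

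with nonzero gains $g_{jk}$ of either sign. Graph total variation, as in [3], has $g_{jk}=1$ and $u_{jk}=0$. Offsets arise when a gradient field is prescribed.

The edges in $Y$ divide the pixels into connected components. The space $N_Y^\perp$ is a direct sum of spaces of dimension at most one, one for each component. So, up to scaling, at most one elementary vector is nonzero at a given pixel $v$, and (S) holds for $h=e_v$. Each pixel of the minimizer of (3.1) is therefore given by (2.9), with index sets independent of the $F_j$, the weights and the offsets.

If all gains equal $1$, the elementary vectors are multiples of indicators of components. Then (S) also holds for $h=e_j-e_k$. Indeed, only two components can matter, and $h$ takes opposite values on their indicators. So does any $a_i$ that is nonzero on both. Hence the *contrast* between any two pixels has a max–min formula of its own.

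For the *sum* of two neighboring pixels the conclusion is the opposite. With $Y=\emptyset$, the vectors $e_j$ and $e_k$ give products $1$ and $-1$ for the edge $jk$. So some fidelity admits no max–min formula for $x_j+x_k$.

**3.2. Multiscale and second order penalties.** Let the $a_i$ be indicators of sets $A_i$, any two of which are nested or disjoint, such as dyadic squares. Then $N_Y^\perp$ consists of the vectors with zero sum on each of certain disjoint blocks. Its elementary vectors are multiples of vectors $e_j$ or $e_j-e_k$. If $\xi_v=1$, then $a_i\cdot\xi\ge0$ when $v\in A_i$, and $a_i\cdot\xi\le0$ otherwise. So (S) holds at every pixel.

Now take second differences $a_i=e_i-2e_{i+1}+e_{i+2}$ with $d\ge4$, and let $h=e_2$. For $Y=\{1\}$ and $k=2$, the elementary vectors $e_2+2e_3$ and $2e_1+e_2$ give products $-3$ and $1$. So for second order total variation, some separable fidelity admits no max–min formula in the candidates. The nested formula (2.5) still applies.

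**3.3. Coupled smooth terms.** Let the $a_i$ be coordinate vectors and let $h\ge0$. Consider the strongly convex $C^2$ functions with $\partial_j\partial_kF\le0$ for $j\ne k$. An example is

$$F(x)=\sum_{\text{edges }jk}\psi(x_j-x_k)+\mu|x|^2$$

with $\psi$ convex and $C^2$ and $\mu>0$. This pairs an $\ell^1$ data term with a smooth regularizer.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, and so do its principal submatrices. Differentiating (2.2) and (2.3) therefore shows that $X_Z$ is nondecreasing in $t_i$ for $i\in Z$, and nonincreasing in $t_i$ for $i\notin Z$. So one formula (2.9) serves this whole nonseparable family.

## 4. A numerical example

For $J=w(|x_1|+|x_2|)$, Theorem 2.1 is a shrinkage formula in two variables. Write $[s]=\operatorname{median}\{-w,s,w\}$, and define $q_1$ and $q_2$ by

$$\partial_1F(q_1,0)=[\partial_1F(0,0)],\qquad\partial_2F(0,q_2)=[\partial_2F(0,0)].$$

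Then

$$x_{opt}=(\nabla F)^{-1}\big([\partial_1F(0,q_2)],\ [\partial_2F(q_1,0)]\big).$$

Take $w=4$ and $F=\frac14(x_1+x_2)^4+\frac12|x|^2-14x_1-6x_2$. The first two equations are $q_1^3+q_1=10$ and $q_2^3+q_2=2$, so $q_1=2$ and $q_2=1$. Hence

$$x_{opt}=(\nabla F)^{-1}([-13],[2])=(\nabla F)^{-1}(-4,2)=(2,0).$$

Three inversions were used, and by Theorem 2.2 no formula for this $J$ has fewer.

## 5. Conclusion

The median formula (1.1) extends, under its original hypotheses, to any dimension and any linear forms, once the medians are nested. The resulting formula can be exponentially long in $d$, and for fixed lists of solves this is unavoidable. For the families $\mathcal F_B$, condition (S) decides when a single max–min of candidates is enough.
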